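# How well can words in rotations equidistribute on a sphere without generating a net?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apply the words in a finite alphabet of rotations to a point of $S^n$. For all sufficiently large $n$, we determine how close to uniform, in $1$-Wasserstein distance, the resulting measure can be if the orbit is not dense. The threshold is $(\kappa+o(1))/\sqrt n$, where $\kappa$ takes one of three values according to $n$ modulo $6$, and we identify the extremal groups. We also show, for every $n\ge2$, that the $r$-neighbourhood of a non-dense orbit has measure $O(r\sqrt n)$. The proofs use consequences of the classification of finite simple groups.

## 1. Introduction

In this article we find the accuracy at which an equidistributed orbit on a high-dimensional sphere is forced to be dense. The setting is that of Chakraborty and Narayanan [4]. One takes a finite alphabet $S\subset SO_{n+1}$, puts $\hat S=S\sqcup S^{-1}$, and applies every word of length $l$ to a point $x_0\in S^n$. Let $\nu_l$ be the uniform measure on the multiset $\hat S^lx_0$, and let $\sigma$ be the uniform measure on $S^n$.

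For small $\epsilon<1/(3n)$, it is shown in [4] that $O(n\ln(1/\epsilon)+\ln(1/\delta))$ Haar-random letters and $l=O(n\ln(1/\epsilon))$ give two conclusions with probability $1-\delta$. The points form a net at scale about $\epsilon$, and $\nu_l$ is close to $\sigma$ in the Wasserstein distance $W_1$. We ask how far the second conclusion can be pushed without the first, when the alphabet is arbitrary. Equivalently, how accurately can the scheme integrate Lipschitz functions if its letters come from a closed subgroup that is not transitive?

In [3], Chakraborty extended the random construction to compact symmetric spaces. In [1], Anshu, Balasubramanian, Haferkamp, Harrow and Tan constructed alphabets of bounded size in $SU(d)$ with a spectral gap independent of $d$. These works concern alphabets with dense orbits.

The closest earlier result is due to Gorodski, Lange, Lytchak and Mendes [7]: *there is an absolute $\epsilon_0>0$ such that $S^n/G$ has diameter at least $\epsilon_0$ whenever $n\ge2$ and $G\le O_{n+1}$ is closed and not transitive*. For finite $G$, Green [8] proved that the diameter is at least $\pi/2-o(1)$; see also [11]. Thus a non-dense orbit misses a cap of fixed radius. Such a cap has exponentially small measure, so the bound on $W_1$ that follows directly from [7] is exponentially small. We use the group-theoretic reduction of [7]. To the best of our knowledge, the Wasserstein threshold has not been determined before.

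Write $N=n+1$, and let $d$ denote geodesic distance. Define
$$\rho(G,x)=\int_{S^n}d(y,Gx)\,d\sigma(y),\qquad w_n=\inf\rho(G,x),$$
where the infimum runs over closed non-transitive $G\le O_N$ and $x\in S^n$. By Lemma 3.1, $w_n$ is the infimum of $W_1(\sigma,\nu)$ over probability measures $\nu$ carried by a non-dense orbit. The extremal groups and constants are as follows.

| $N$ | $G_N$ | $\kappa(N)$ |
|---|---|---|
| even | $O_{N/2}\wr\mathfrak S_2$ | $\kappa_2=0.3346\ldots$ |
| odd, divisible by $3$ | $O_{N/3}\wr\mathfrak S_3$ | $\kappa_3\in(0.37,\,0.467)$ |
| prime to $6$ | $O_1\times O_{N-1}$ | $\kappa_1=0.4732\ldots$ |

The constants are defined exactly in (2.1). Our two main results follow, numbered as in Section 4.

**Theorem 4.1:** *For all sufficiently large $n$,*
$$w_n=\min_x\rho(G_N,x)=\frac{\kappa(N)+o(1)}{\sqrt n}.$$
*Every orbit attaining $w_n$ is congruent to an orbit of $G_N$. Moreover, there are a finite alphabet in $SO_{n+1}$ and a base point for which $W_1(\sigma,\nu_l)\to w_n$ as $l\to\infty$, although the entire orbit misses a cap of radius at least $\pi/4-o(1)$.*

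**Theorem 4.2:** *Let $n\ge2$. The $r$-neighbourhood of any non-dense orbit in $S^n$ has measure at most $Cr\sqrt n$. For every $M\ge1$, the infimum of $W_1(\sigma,\nu)$ over probability measures carried by at most $M$ non-dense orbits lies between $c/(M\sqrt n)$ and $C/(M\sqrt n)$.*

Here and below, $c$ and $C$ denote positive absolute constants.

For large $n$, then, the Wasserstein conclusion of [4] can hold without density at every accuracy above $w_n$, and at none below it. In the range $\epsilon<1/(3n)$, an alphabet with non-dense orbits needs at least $c\sqrt n$ base points, whatever the word length and the weights. Theorem 3.2 adds that passing the threshold yields a net uniformly over all alphabets, at the cost of a non-explicit factor in the word length.

## 2. Application of Gaussian Ensembles

For a random vector $Y$, put
$$\operatorname{dev}(Y)=\min_z\mathbb E|Y-z|.$$
A minimizer lies in the closed convex hull of the support of $Y$, and $\operatorname{dev}(Y)\ge\operatorname{dev}(|Y|)$. We write $h$ for differential entropy, $\gamma$ for Euler's constant, $\psi=\Gamma'/\Gamma$, and $\omega_k$ for the volume of the unit ball of $\mathbb R^k$. The variable $\chi_p$ has density proportional to $t^{p-1}e^{-t^2/2}$ on $t>0$.

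Let $\mathbb R^m_0$ be the hyperplane of vectors with coordinate sum zero. Let $Y_m$ be the decreasing rearrangement of a standard Gaussian vector in $\mathbb R^m_0$. Up to isometry, $Y_2$ is $\chi_1$, and $Y_3$ is a planar Gaussian conditioned to lie in a sector of angle $\pi/3$. Define
$$\kappa_1=\operatorname{dev}(\chi_1),\qquad \kappa_2=\frac{\operatorname{dev}(Y_2)}{\sqrt2}=\frac{\kappa_1}{\sqrt2},\qquad \kappa_3=\frac{\operatorname{dev}(Y_3)}{\sqrt2}.\tag{2.1}$$
With $q=0.67448\ldots$ the median of $\chi_1$, one has $\kappa_1=\sqrt{2/\pi}\,(2e^{-q^2/2}-1)$.

The first lemma is Shannon's lower bound from rate-distortion theory, with a variant for lines. Put
$$b_k=\frac ke(\omega_kk!)^{-1/k}\ \ge\ 2^{-1/(2k)}\sqrt{\frac{k}{2\pi e}},$$
where the inequality follows from Stirling's formula.

**Lemma 2.1.** *Let $Y$ have finite entropy and finite second moment.*

1. *If $Y\in\mathbb R^k$, then $\operatorname{dev}(Y)\ge b_ke^{h(Y)/k}$.*
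2. *Suppose $Y\in\mathbb R^{k+1}$ has variance at most $1$ in each direction, and $\Lambda$ is a union of $J$ lines. Then $\mathbb E\operatorname{dist}(Y,\Lambda)\ge b_ke^{(h(Y)-C_J)/k}$, where $C_J$ depends only on $J$.*

*Proof.* Every probability density $f$ satisfies $h(Y)\le-\mathbb E\ln f(Y)$. For (1), take $f(y)=\lambda^ke^{-\lambda|y-z|}/(\omega_kk!)$ and optimize in $\lambda$.

For (2), let $u_j$ be a unit direction of the line $\Lambda_j$, and take
$$f(y)=\frac1J\sum_{j=1}^J\frac{e^{-\langle y-\mathbb EY,u_j\rangle^2/2}}{\sqrt{2\pi}}\cdot\frac{\lambda^ke^{-\lambda\operatorname{dist}(y,\Lambda_j)}}{\omega_kk!}.$$
Keep only the term of the nearest line, and bound its quadratic exponent by the sum of all $J$ of them. This gives the assertion with $C_J=\ln J+\frac12\ln(2\pi)+J/2$. $\square$

**Lemma 2.2.** *For $p\ge1$, $h(\chi_p)$ increases with $p$ to the limit $\frac12\ln(\pi e)$. For every integer $p\ge2$, $\operatorname{dev}(\chi_p)>0.49$.*

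*Proof.* One has
$$h(\chi_p)=\ln\Gamma(p/2)+\tfrac12\big(p-\ln2-(p-1)\psi(p/2)\big).$$
Its derivative $\frac12-\frac{p-1}4\psi'(p/2)$ is positive, because $\psi'(t)<1/(t-\frac12)$ for $t>\frac12$. Stirling's formula gives the limit.

Since $h(\chi_3)>0.996$, Lemma 2.1 gives $\operatorname{dev}(\chi_p)\ge e^{0.996}/(2e)>0.49$ for $p\ge3$. The median of $\chi_2$ is $t_0=\sqrt{2\ln2}$, so
$$\operatorname{dev}(\chi_2)=\sqrt{\pi/2}+t_0-2\int_0^{t_0}e^{-t^2/2}dt=0.523\ldots\qquad\square$$

For $a\ge2$, $\beta\in\{1,2,4\}$ and $\alpha\ge0$, let $A_{a,\beta}$ and $B_{a,\beta,\alpha}$ be random vectors with decreasing coordinates and densities proportional, respectively, to
$$\prod_{i<j}(x_i-x_j)^\beta e^{-|x|^2/2}\ \text{ on }\mathbb R^a_0,\qquad \prod_ix_i^\alpha\prod_{i<j}(x_i^2-x_j^2)^\beta e^{-|x|^2/2}\ \text{ on }\mathbb R_+^a.\tag{2.2}$$

**Lemma 2.3.** *The number $\operatorname{dev}(A_{a,\beta})/\sqrt2$ always exceeds $0.34$. It exceeds $0.469$ if $(a,\beta)=(3,1)$, and $0.52$ if $a\ge5$.*

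*If $a\to\infty$, $Y$ is either vector in (2.2), and $\Lambda$ is a union of a bounded number of lines, then $\liminf\mathbb E\operatorname{dist}(Y,\Lambda)>0.87$, uniformly in $\alpha$.*

*Proof.* By homogeneity, $|A_{a,\beta}|$ has the law of $\chi_p$ with $p=a-1+\beta a(a-1)/2\ge2$. Lemma 2.2 gives the first assertion.

Put $k=a-1$, $p_j=\alpha+1+(j-1)\beta$, and
$$P=\frac1{a!}\prod_{j=1}^a\frac{\Gamma(1+j\beta/2)}{\Gamma(1+\beta/2)}.$$
By the Mehta and Laguerre forms of Selberg's integral [6, Chapter 4], the functions in (2.2) have integrals
$$\mathcal Z_A=(2\pi)^{k/2}P,\qquad \mathcal Z_B=2^{\beta a(a-1)/4}P\prod_{j=1}^a2^{p_j/2-1}\Gamma(p_j/2)$$
over the decreasing vectors. In both cases
$$h(Y)=(1-\alpha\partial_\alpha-\beta\partial_\beta)\ln\mathcal Z+\tfrac12\mathbb E|Y|^2,$$
and $\mathbb E|Y|^2$ is the dimension plus the degree of the homogeneous factor. Hence
$$h(A_{a,\beta})=\frac k2\ln(2\pi e)+E,\qquad h(B_{a,\beta,\alpha})=\sum_{j=1}^ah(\chi_{p_j})+E,\tag{2.3}$$
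where
$$E=\sum_{j=2}^a\big(s(j\beta/2)-s(\beta/2)-\ln j\big),\qquad s(t)=\ln\Gamma(1+t)-t\psi(1+t)+t.$$

Since $\psi'(1+t)>t^{-1}-\frac12t^{-2}$, the function $s(t)-\frac12\ln(2\pi t/e)$ is decreasing. It equals $\gamma/2$ at $t=\frac12$ and tends to $0$ at infinity. Consequently
$$E\ge-\tfrac12(k\gamma+\ln a!).\tag{2.4}$$
For $a\ge5$ we have $2\cdot a!\le k^k$, so Lemma 2.1 gives
$$\operatorname{dev}(A_{a,\beta})^2\ge ke^{-\gamma}(2\cdot a!)^{-1/k}\ge e^{-\gamma}>2(0.52)^2.$$
For $(a,\beta)=(3,1)$, the exact value is $E=\frac32(\gamma-1)-\frac12\ln\pi$. Using the exact value of $b_2$,
$$\operatorname{dev}(A_{3,1})^2\ge4e^{E-1}=0.4403\ldots>2(0.469)^2.$$

Finally, $p_j\ge j$. By (2.3), (2.4) and Lemma 2.2, both ensembles satisfy
$$h(Y)\ge\frac a2\ln\frac{\pi e^{2-\gamma}}a-o(a).$$
Lemma 2.1(2) now gives the lower limit $\sqrt{e^{1-\gamma}/2}>0.87$. $\square$

The entropy bound is too weak for $Y_m$. For these vectors we use their symmetry to improve the Gaussian Poincaré inequality.

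**Lemma 2.4.** *The number $\operatorname{dev}(Y_m)/\sqrt2$ exceeds $0.37$ for $m\ge3$, and $0.5$ for $m\ge5$. Also $\kappa_3<0.467$.*

*Proof.* Let $X$ be standard Gaussian in $\mathbb R^m_0$, and let $Y=Y_m$ be its rearrangement. Negating the coordinates and reversing their order preserves the law of $Y$. By convexity, we may choose a minimizer $z$ of $\mathbb E|Y-z|$ that is fixed by this operation. Then $R(X)=|Y-z|$ is even, permutation invariant and $1$-Lipschitz.

Thus the Hermite expansion of $R$ has only even degrees, and its component $R_2$ of degree two is a multiple of $|X|^2-(m-1)$. Minimality of $z$ gives $\mathbb E[(Y-z)/R]=0$. By Gaussian integration by parts,
$$\mathbb E\big[R\,(|X|^2-m+1)\big]=\mathbb E\langle X,\nabla R\rangle=\mathbb E\langle Y,(Y-z)/R\rangle=\mathbb ER.$$
So $\|R_2\|_2^2=(\mathbb ER)^2/(2m-2)$. We also have
$$1\ge\mathbb E|\nabla R|^2\ge4\operatorname{Var}R-2\|R_2\|_2^2.$$
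Putting $V_m=\mathbb E|Y-\mathbb EY|^2\le\mathbb ER^2$, we obtain
$$\operatorname{dev}(Y_m)^2\ge\frac{4V_m-1}{4+1/(m-1)}.\tag{2.5}$$

Now $V_m=m-1-\sum_i\mu_i^2$, where the $\mu_i$ are the expected order statistics of $m$ standard normals. We bound this sum by a Legendre expansion, a device used by Sugiura [12]. Let $f$ be the normal quantile function. Then $m^{-1}\sum\mu_i^2=\langle Tf,f\rangle_{L^2(0,1)}$, where $T$ is the Bernstein–Durrmeyer operator
$$Tf=m\sum_{i=0}^{m-1}\langle f,\pi_i\rangle\pi_i,\qquad \pi_i(u)=\binom{m-1}iu^i(1-u)^{m-1-i}.$$
By [5], the shifted Legendre polynomial of degree $j$ is an eigenfunction of $T$ with eigenvalue $\lambda_j=\prod_{i=1}^j\frac{m-i}{m+i}$.

The function $f$ has norm one and is odd about $\frac12$. Its component of degree one has squared norm $3/\pi$. Therefore $\langle Tf,f\rangle\le\frac3\pi\lambda_1+(1-\frac3\pi)\lambda_3$, which gives
$$V_m\ge\frac3\pi\cdot\frac{2m}{m+1}+\Big(1-\frac3\pi\Big)\frac{12m(m^2+1)}{(m+1)(m+2)(m+3)}-1.$$
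The right side increases with $m$. It exceeds $0.567$ at $m=3$ and $0.8$ at $m=5$. Both lower bounds follow from (2.5).

For the upper bound, place $Y_3$ in the sector $|\arg y|\le\pi/6$. Put $\tau=1.14$ and $R=|Y_3-(\tau,0)|$. Then $\mathbb P(|Y_3|>t)=e^{-t^2/2}$ and
$$\mathbb E[R^2;|Y_3|>t]=\Big(t^2+2+\tau^2-\frac{6\tau t}\pi\Big)e^{-t^2/2}-\frac{6\tau}\pi\int_t^\infty e^{-u^2/2}du.$$
These formulas give the following upper bounds.

| range of $\lvert Y_3\rvert$ | $[0,2]$ | $(2,2.5]$ | $(2.5,\infty)$ |
|---|---|---|---|
| probability | $0.8647$ | $0.0914$ | $0.0440$ |
| integral of $R^2$ | $0.2965$ | $0.1279$ | $0.1466$ |

On the last two ranges use Cauchy–Schwarz. On the first use the identity $R=\frac38+\frac23R^2-\frac23(R-\frac34)^2$.

The disc $R\le0.57$ lies in the sector and in the first range. For $t\le0.57$, the density of $R$ is therefore at least
$$6te^{-(\tau^2+t^2)/2}(1+\tau^2t^2/4)\ge3.13\,t(1-t^2/4).$$
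Since $\int_0^{0.57}t(\frac34-t)^2(1-t^2/4)\,dt>0.0245$, the subtracted term contributes at least $0.0511$. Hence
$$\mathbb ER\le\tfrac38(0.8647)+\tfrac23(0.2965)-0.0511+\sqrt{0.0914\cdot0.1279}+\sqrt{0.0440\cdot0.1466}<0.66,$$
and $0.66/\sqrt2<0.467$. $\square$

**Lemma 2.5.** *Let $Y$ be $Y_m$, or the decreasing rearrangement of $m$ independent copies of $\chi_b$, where $b\ge1$ is an integer. As $m\to\infty$, $\mathbb E\operatorname{dist}(Y,\Lambda)\to\infty$, uniformly in $b$ and in the line $\Lambda$.*

*Proof.* The vector $Y$ is a $1$-Lipschitz image of a standard Gaussian. Apply the Gaussian Poincaré inequality to the coordinate along $\Lambda$ and to the distance from $\Lambda$. This gives
$$(\mathbb E\operatorname{dist}(Y,\Lambda))^2\ge\mathbb E|Y-\mathbb EY|^2-2.$$
It suffices to show that the total variance diverges. For $Y_m$, it is one less than the total variance of $m$ sorted independent normals. So in all cases we may consider a sorted independent sample.

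Passing to a subsequence, assume $b$ is constant or tends to infinity. In the latter case the density of $\chi_b-\sqrt b$ converges locally uniformly to that of $\mathcal N(0,\frac12)$. Let $F$, $f$ and $Q$ be the limiting distribution function, density and quantile function.

The derivatives of the quantile functions converge to $Q'$ locally uniformly. By the central limit theorem for uniform order statistics, the sample $u$-quantile, centred and multiplied by $\sqrt m$, converges in law to $\mathcal N(0,u(1-u)Q'(u)^2)$. By Fatou's lemma, the lower limit of the total variance is at least
$$\int_0^1u(1-u)Q'(u)^2du=\int\frac{F(t)(1-F(t))}{f(t)}\,dt.$$
This is infinite, because $(1-F(t))/f(t)$ has order $1/t$ as $t\to\infty$. $\square$

**Lemma 2.6.** *Let $X_j$ be random vectors and $v_j$ deterministic vectors in a fixed Euclidean space. Suppose $|v_j|\to\infty$, $v_j/|v_j|\to u$, and $X_j-v_j\to Y$ in law. Let $Y^\perp$ be the projection of $Y$ on $u^\perp$. For any lines $\Lambda_j$ through the origin,*
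$$\liminf\mathbb E\operatorname{dist}(X_j,\Lambda_j)\ge\operatorname{dev}(Y^\perp).$$

*Proof.* Along a subsequence on which the expectations are bounded, $\operatorname{dist}(v_j,\Lambda_j)$ is bounded. Along a further subsequence, $\Lambda_j-v_j$ converges to a line parallel to $u$. Fatou's lemma finishes the proof. $\square$

## 3. Hausdorff distance

A set is an *$\eta$-net* if its Hausdorff distance from $S^n$ is at most $\eta$. We first relate $w_n$ to nets, and then describe the groups whose orbits are not dense.

**Lemma 3.1.** *Let $G\le O_N$ be closed, and let $\nu$ be a probability measure on $Gx$. Then $W_1(\sigma,\nu)\ge\rho(G,x)$, with equality if $\nu$ is $G$-invariant.*

*Proof.* We use Kantorovich–Rubinstein duality. The test function $d(\cdot,Gx)$ gives the inequality. If $\nu$ is invariant, any $1$-Lipschitz test function $\phi$ can be averaged over $G$ without changing either integral. After averaging, $|\phi(y)-\phi(x)|\le d(y,Gx)$. $\square$

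**Theorem 3.2.** *For $n\ge2$ and $\eta>0$, there is $C(n,\eta)$ with the following property. If a finite alphabet $S\subset SO_{n+1}$, a point $x_0$ and a length $l$ satisfy $W_1(\sigma,\nu_l)\le w_n-\eta$, then the words of length at most $C(n,\eta)\,l$, applied to $x_0$, form an $\eta$-net.*

*Proof.* Otherwise there are finite symmetric sets $\Sigma_j\ni I$ and points $x_j$ such that $\int d(y,\Sigma_jx_j)\,d\sigma\le w_n-\eta$, while $\Sigma_j^{\,j}x_j$ is not an $\eta$-net. Along a subsequence, $x_j\to x$ and $\Sigma_j$ converges in the Hausdorff metric to a compact set $\Sigma$.

Then $\int d(y,\Sigma x)\,d\sigma<w_n$, so the closed group generated by $\Sigma$ is transitive. By compactness, some $\Sigma^px$ is an $\eta/2$-net. Hence $\Sigma_j^{\,p}x_j$ is an $\eta$-net for large $j$, a contradiction. $\square$

We need two facts from representation theory.

**(F1)** [7, Lemmas 14–17] Let $T$ be a nonabelian finite simple group, and let $\ell(T)$ be its least nontrivial projective degree.

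- A faithful irreducible projective representation of $T^r$ has degree at least $\ell(T)^r$, and $|\operatorname{Aut}T^r|\le r!\,|T|^{2r}$.
- If $T$ is not alternating, then $\ln|T|\le C\ell(T)$.
- For large $q$, a nontrivial irreducible projective representation of the alternating group $\mathfrak A_q$ is the standard one, of degree $q-1$, or has degree at least $q(q-3)/4$.

This is where the classification of finite simple groups enters.

**(F2)** For a classical complex simple Lie algebra of large rank $k$, every nontrivial irreducible module of dimension at most $k^3/8$ is, up to duality, the natural module, the adjoint module, or the nontrivial constituent of the symmetric or exterior square of the natural module. This follows from Weyl's dimension formula; the list is in [10, Theorem 5.1].

The next proposition adapts [7]. Its opening step and Case 1 follow Sections 3 and 4 of that paper. We give the argument because the conclusions there are stated in terms of diameters.

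**Proposition 3.3.** *For large $N$, every closed non-transitive $G\le O_N$ satisfies one of the following, up to an isometry of $\mathbb R^N$.*

- **(a)** *$G\le O_p\times O_{N-p}$ with $1\le p\le N/2$.*
- **(b)** *$G\le O_b\wr\mathfrak S_m$ with $N=bm$ and $m\ge2$.*
- **(c)** *$\mathbb R^N=\mathbb F^{a\times b}$ with $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$ and $2\le a\le b$, and $G$ preserves singular values.*
- **(d)** *There is a positively homogeneous $1$-Lipschitz map $\Phi$ that sends the standard Gaussian to a law in (2.2) with $a\ge N^{1/3}$, and takes at most $144$ values on each orbit.*
- **(e)** *$\mathbb R^N=\mathbb R^{N+1}_0$ and $G\le\{\pm1\}\times\mathfrak S_{N+1}$.*
- **(f)** *$G$ is covered by $e^{CN}$ balls of radius $1/N$ in operator norm.*

*Proof.* Suppose (a), (b) and (c) fail. Then they fail for every larger group too. Put $V=\mathbb R^N$, and let $H$ be a normal subgroup of $G$.

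The isotypic components of $H$ are orthogonal and are permuted transitively by $G$, so there is only one. Thus $V=\mathbb F^{a\times b}$, where $H$ spans the algebra of left multiplications and its commutant consists of the right multiplications.

For $y\in V$, project the operator $\langle\cdot,y\rangle y$ orthogonally onto the commutant. The result is a fixed multiple of right multiplication by $y^*y$. This construction is $G$-equivariant, so $G$ preserves singular values. As (c) fails, $a=1$ or $b=1$. We have proved:
$$\text{every normal subgroup is irreducible or spans a division algebra.}\tag{3.1}$$
If two commuting normal subgroups span division algebras, so does their product, since its span has dimension at most $16<N$.

*Case 1: the identity component $G^0$ spans a division algebra.* Choose a maximal division algebra $D\subset\operatorname{End}V$ that contains $G^0$, is closed under transposition, and is normalized by $G$. Let $U$ be its unit sphere, and replace $G$ by $GU$. Let $K$ be the centralizer of $D$ in $G$, and put $Z=K\cap U$. Then $|G:KU|\le2$, and $K/Z$ is finite. It is nontrivial because $G$ is irreducible and $N$ is large.

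Choose a minimal normal subgroup $H/Z$ of $G/Z$ inside $K/Z$. It is isomorphic to $T^r$ with $T$ simple. If $H$ spanned a division algebra, so would $HU$, contrary to the maximality of $D$. So $H$ is irreducible. Its commutant is $D$, again by maximality. Therefore $K/Z$ embeds in the group of automorphisms of $H$ that fix $Z$ pointwise.

Put $W=V\otimes\mathbb C$ if $D=\mathbb R$. Otherwise let $W$ be $V$ with a complex structure from $D$. Then $W$ is an irreducible complex $H$-module of dimension at most $N$. The elements of $H$ that act on it as scalars are exactly those of $Z$.

Suppose $T$ has prime order $p$. The character of $W$ vanishes off $Z$, so $p^r=(\dim W)^2\le N^2$. An automorphism as above is determined by the images of $r$ generators modulo $Z$. Each image has at most $N^2$ possible cosets. Within a coset there are at most $p$ choices, since the $p$-th power of the generator is fixed. Hence $\ln|K/Z|=O(\ln^2N)$.

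Suppose $T$ is nonabelian. Then $\operatorname{Hom}(T^r,Z)$ is trivial, so $|K/Z|\le r!\,|T|^{2r}$, while $\ell(T)^r\le N$. By (F1), $\ln|K/Z|\le CN$, unless $r=1$, $T=\mathfrak A_q$ with $q$ large, and $W$ is projectively standard.

In that exceptional case, $[H,H]=\mathfrak A_q$ acts on $W$ by the standard representation. By (3.1), it is irreducible on $V$. The standard representation is defined over $\mathbb R$, so $D=\mathbb R$ and $V=\mathbb R_0^q$. Since $\operatorname{Aut}\mathfrak A_q=\mathfrak S_q$, Schur's lemma gives (e).

In all other cases, $G$ is a union of at most $e^{CN}$ cosets of $U$, a sphere of dimension at most three. This gives (f).

*Case 2: $G^0$ is irreducible.* Group its simple factors into orbits under conjugation by $G$. The product over each orbit is normal in $G$. These products and the centre of $G^0$ commute and generate $G^0$. By (3.1) and the remark after it, one such product $L=L_1\cdots L_r$ is irreducible. Its factors have the same Lie type, of rank $k$ say.

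Let $D$ be the commutant of $L$, and define $U$ and $W$ as before. Counting outer automorphisms gives $|GU:LU|\le6^rr!$. Also $W=W_1\otimes\cdots\otimes W_r$, with $\dim W_i\ge\max(2,k)$. In particular, $r\le\log_2N$ and $\dim L\le4rk^2$.

Every element of $L$ is conjugate to $\exp X$, where $X$ lies in a Cartan subalgebra and all roots have modulus at most $2\pi$ at $X$. The weights of $W$ are connected by roots and sum to zero, so $\|X\|\le2\pi N$. The exponential map is $1$-Lipschitz on skew matrices. Thus $L$ is covered by $(CN^2)^{\dim L}$ balls of radius $1/(2N)$. If $k\le N^{2/5}$, we obtain (f).

If $k>N^{2/5}$, then $r\le2$, the type is classical, and (F2) applies. When $r=2$, we have $\dim W_i<k^{3/2}$, so both modules are natural up to duality. Then $V$ is the space of square matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$, with the two-sided action. When $r=1$, the natural module is excluded by non-transitivity. What remains is the usual action on one of the following spaces:

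- traceless Hermitian matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$;
- real skew, complex symmetric, complex skew, or quaternionic skew-Hermitian matrices.

Let $\Phi$ list the eigenvalues in the Hermitian cases, and the singular values otherwise. In the real and complex skew cases, list each pair of singular values once, multiplied by $\sqrt2$, and omit a forced zero.

The map $\Phi$ is $1$-Lipschitz by the Hoffman–Wielandt inequality. By the classical eigenvalue formulas [6, Chapters 1 and 3], it sends the Gaussian to a law in (2.2) with $a\ge k/2$. It is $L$-invariant and takes at most two values on an orbit of $LU$. Since $6^rr!\le72$, we obtain (d). $\square$

## 4. Equidistribution and Wasserstein Distance

**Theorem 4.1.** *For all sufficiently large $n$, the following hold.*

1. *$w_n=\min_x\rho(G_N,x)=(\kappa(N)+o(1))/\sqrt n$.*
2. *If $G\le O_N$ is closed and non-transitive, and $\rho(G,x)\le(\kappa(N)+10^{-3})/\sqrt n$, then $G$ is conjugate to a subgroup of $G_N$. If $\rho(G,x)=w_n$, then $Gx$ is congruent to an orbit of $G_N$.*
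3. *There are a finite $S\subset SO_{n+1}$ and a point $x_0$ such that $W_1(\sigma,\nu_l)\to w_n$ as $l\to\infty$, while the orbit of $x_0$ misses a cap of radius at least $\pi/4-o(1)$.*

*Proof.* Let $g$ be standard Gaussian in $\mathbb R^N$. Let $\Phi$ be any positively homogeneous $1$-Lipschitz map, and let $\Lambda$ be a union of lines through the origin that contains $\Phi(Gx)$. Since $|g|$ and $g/|g|$ are independent,
$$\sqrt N\,\rho(G,x)\ \ge\ \mathbb E\operatorname{dist}(g,\mathbb R_+Gx)\ \ge\ \mathbb E\operatorname{dist}(\Phi(g),\Lambda).\tag{4.1}$$

*Lower bounds.* Consider a sequence of pairs $(G,x)$ with $N\to\infty$. Pass to a subsequence on which $N$ modulo $6$, the alternative in Proposition 3.3, and $\beta=\dim_{\mathbb R}\mathbb F$ are fixed. Assume also that each integer parameter is constant or tends to infinity. We bound $\xi=\liminf\sqrt N\rho(G,x)$ from below.

In case (a), let $\Phi$ list the norms of the two components. Recall that $\chi_b-\sqrt b\to\mathcal N(0,\frac12)$ in law. If $p$ is constant, Lemma 2.6 applies with $v=(0,\sqrt{N-p})$ and $Y^\perp=\chi_p$. If $p\to\infty$, it applies along a further subsequence with $v=(\sqrt p,\sqrt{N-p})$ and $Y^\perp=\mathcal N(0,\frac12)$, whose deviation is $1/\sqrt\pi>0.56$.

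In case (b), let $\Phi$ list the block norms in decreasing order. If $m$ is constant, Lemma 2.6 applies with $v=\sqrt b\,(1,\dots,1)$ and $Y^\perp=Y_m/\sqrt2$. If $m\to\infty$, Lemma 2.5 gives $\xi=\infty$. It does so in case (e) as well, with $\Phi$ the decreasing rearrangement: there $\Lambda$ consists of two lines, and the same proof applies to the plane they span, with $3$ in place of $2$ in its first inequality.

In case (c), let $\Phi$ list the singular values. Suppose $a$ is constant. By the central limit theorem, $(gg^*-\beta bI)/\sqrt{2\beta b}$ converges in law to a Hermitian matrix that is standard Gaussian for the Frobenius norm. Taking square roots, we may apply Lemma 2.6 with $v=\sqrt{\beta b}\,(1,\dots,1)$ and $Y^\perp=A_{a,\beta}/\sqrt2$.

If $a\to\infty$, we use the fact that $\Phi(g)$ has the law of $B_{a,\beta,\alpha}$ with $\alpha=\beta(b-a+1)-1$. The last part of Lemma 2.3 then applies. It also covers case (d).

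In case (f), a cap of radius $r$ has measure at most $(Cr)^n$. So for a small absolute $r>0$ and large $N$, the $r$-neighbourhood of $Gx$ has measure at most $\frac12$. Hence $\xi=\infty$.

Lemmas 2.2–2.4 now give the following table.

| alternative | lower bound for $\xi$ |
|---|---|
| (a), $p=1$ | $\kappa_1$ |
| (a), $p\ge2$ | $0.49$ |
| (b), $m=2$ | $\kappa_2$ |
| (b), $m=3$ | $\kappa_3$ |
| (b), $m=4$ | $0.37$ |
| (b), $m\ge5$ | $0.5$ |
| (c), any parameters | $0.34$ |
| (c), $\beta=1$, $a=3$ | $0.469$ |
| (c), $a\ge5$ | $0.52$ |
| (d), (e), (f) | $0.87$ |

Recall that $N=bm$ in (b), and $N=\beta ab$ in (c). There are three cases.

- If $N$ is even, every alternative other than (b) with $m=2$ gives $\xi\ge0.34>\kappa_2+10^{-3}$.
- If $N$ is an odd multiple of $3$, then $m$ and $a$ are odd and $\beta=1$. Every alternative other than (b) with $m=3$ gives $\xi\ge0.469>\kappa_3+10^{-3}$.
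- If $N$ is prime to $6$, then $m,a\ge5$. Every alternative other than (a) with $p=1$ gives $\xi\ge0.49>\kappa_1+10^{-3}$.

This proves the first assertion of (2), and the lower bound $(\kappa(N)-o(1))/\sqrt n$ for $w_n$.

*Upper bound.* For $G_N$, take $\Phi$, $v$ and $Y^\perp$ as above. In these three cases, $d(y,G_Nx)$ is exactly the angle between $\Phi(y)$ and $\Phi(x)$.

Let $z$ minimize $\mathbb E|Y^\perp-z|$. For large $N$, the vector $v+z$ lies in the image of $\Phi$. Choose $x\in S^n$ with $\Phi(x)$ proportional to it. Since $|v|\sim\sqrt N$,
$$\sqrt N\,d(g/|g|,G_Nx)\longrightarrow|Y^\perp-z|\quad\text{in law}.$$
The left side is at most $\pi\sqrt N\,|\Phi(g)-v-z|/|v+z|$, which is bounded in $L^2$. So the expectations converge, and $\sqrt N\rho(G_N,x)=\kappa(N)+o(1)$.

For large $n$, it follows that only subgroups of conjugates of $G_N$ matter in the infimum defining $w_n$. Enlarging a group cannot increase $\rho$, and this proves (1).

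If $Gx$ is a proper closed subset of $G_Nx$, then $d(\cdot,Gx)>d(\cdot,G_Nx)$ on a nonempty open set. Hence $\rho(G,x)>w_n$, which completes (2).

*The alphabet.* Let $x_0$ minimize $\rho(G_N,\cdot)$. Every point is fixed by some reflection in $G_N$, so $G_N\cap SO_N$ has the same orbits as $G_N$. This compact Lie group has a finite topological generating set $S$, which we take to contain the identity.

By the Kawada–Itô theorem [9], the convolution powers of the uniform measure on $\hat S$ converge to Haar measure on that group. Lemma 3.1 gives $W_1(\sigma,\nu_l)\to w_n$.

Finally, let $n\to\infty$ within one of the three classes. For uniform $y$, we have $\Phi(y)\to u=v/|v|$ in probability. Since $\rho(G_N,x_0)\to0$, also $\Phi(x_0)\to u$. The distance from a unit vector in the first block to $G_Nx_0$ therefore tends to $\pi/4$, $\arccos(1/\sqrt3)$ or $\pi/2$, respectively. This proves (3). $\square$

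**Remark.** In two of the three cases, the quotient $S^n/G_N$ is an interval. For large $n$, $w_n$ is then the mean absolute deviation about the median of an angle $\theta$. For even $N$, its density is proportional to $\cos^{N/2-1}(2\theta)$ on $[0,\pi/4]$. For $N$ prime to $6$, its density is proportional to $\cos^{N-2}\theta$ on $[0,\pi/2]$, and the extremal orbit is a pair of opposite parallels.

We now pass from the mean distance to all smaller scales.

**Theorem 4.2.** *Let $n\ge2$, and let $G\le O_{n+1}$ be closed and non-transitive. For all $x\in S^n$ and $r>0$,*
$$\sigma\{y:d(y,Gx)\le r\}\le Cr\sqrt n.\tag{4.2}$$
*For every $M\ge1$, the infimum of $W_1(\sigma,\nu)$ over probability measures carried by at most $M$ non-dense orbits lies between $c/(M\sqrt n)$ and $C/(M\sqrt n)$.*

*Proof.* The diameter gap of [7] gives $w_n>0$ for each $n\ge2$. Together with Theorem 4.1, this gives $w_n\ge c/\sqrt n$ for all $n\ge2$.

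A closed group is transitive on $S^n$ exactly when its identity component is. So we may assume $-I\in G$. Consider the convex cone
$$\mathcal C=\{y\in\mathbb R^N:\langle y,x\rangle\ge\langle y,x'\rangle\text{ for all }x'\in Gx\}.$$
It lies in the normal space at $x$ of the submanifold $Gx\subset\mathbb R^N$. Let $\mathrm{II}$ be the second fundamental form at $x$. The symmetric form $\mathcal A_y=-\langle y,\mathrm{II}(\cdot,\cdot)\rangle$ depends linearly on $y$, and is positive semidefinite for $y\in\mathcal C$.

The map $(x',y)\mapsto y$ on the normal bundle has Jacobian $|\det\mathcal A_y|$ at $(x,y)$. For a finite orbit, this determinant is read as $1$. For almost every $y\in\mathbb R^N$, the function $\langle y,\cdot\rangle$ has a unique maximizer on $Gx$. By the area formula and homogeneity, every $G$-invariant Borel function $F\ge0$ satisfies
$$\mathbb EF(g)=\int_{\mathcal C}F\,d\mu,\qquad d\mu\propto\det(\mathcal A_y)\,e^{-|y|^2/2}\,dy.$$
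The determinant is log-concave on positive semidefinite forms, so the probability measure $\mu$ is log-concave.

The Carbery–Wright inequality [2, Theorem 8] states, for any log-concave probability measure $\mu$ and any quadratic polynomial $P$, that
$$\mu\{|P|\le t^2\}\Big(\int|P|\,d\mu\Big)^{1/2}\le Ct.$$
On $\mathcal C$, the polynomial $P(y)=|y|^2-\langle y,x\rangle^2$ agrees with the invariant function $|y|^2\sin^2d(y/|y|,Gx)$. Since $d(\cdot,Gx)\le\pi/2$,
$$\Big(\int P\,d\mu\Big)^{1/2}\ge\frac2\pi\sqrt N\,\rho(G,x)\ge c.$$
The event $|g|\le2\sqrt N$ has probability at least $\frac34$ and is independent of $g/|g|$. Taking $t=2r\sqrt N$ proves (4.2).

By (4.2), the $r$-neighbourhoods of $M$ non-dense orbits cover at most half of the sphere when $r=1/(2CM\sqrt n)$. Testing against the distance to their union gives $W_1(\sigma,\nu)\ge r/2$.

For the upper bound, use the parallels, which are the orbits of $SO_n$. Let $\theta$ be the latitude of a uniform point, and put $X=\sqrt n\,\theta$, so that $\mathbb EX^2\le C$. Round $\arctan X$ towards zero to a multiple of $\pi/M$. This produces at most $M$ values and changes $X$ by at most $\pi(1+X^2)/M$. Moving each point along its meridian accordingly transports $\sigma$ onto at most $M$ parallels, at cost at most $C/(M\sqrt n)$. $\square$

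The equator shows that (4.2) has the correct order for $r\le1/\sqrt n$. Regular polygons show that the hypothesis $n\ge2$ is needed.

## 5. Conclusion

We determined, in all large dimensions, where the two conclusions of [4] separate for arbitrary alphabets. Words can integrate every $1$-Lipschitz function with error arbitrarily close to $w_n=(\kappa(N)+o(1))/\sqrt n$ and still leave a cap of radius nearly $\pi/4$ empty. Any error below $w_n$ forces the orbit to be dense. With $M$ base points, the threshold has order $1/(M\sqrt n)$ in every dimension $n\ge2$.

We have not computed the dimension from which Theorem 4.1 holds. The factor $C(n,\eta)$ in Theorem 3.2 comes from compactness, and we do not know whether it can be taken polynomial in $n$ and $1/\eta$.
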